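\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\mathrm e}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\pv}{\operatorname{pv}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Ties between multinomial probabilities:\\
bounded multiplicity in the interior of Pascal's simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $n\ge2$ and $0<\varepsilon<\frac13$. Call an integer vector $(m_1,\dots,m_n)$ with sum $N$
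\emph{interior} if every $m_i$ is at least $\exp((\log N)^{2/3+\varepsilon})$. We prove two bounds
with a constant $C_n$ that depends on $n$ alone. First, for large $N$ and uniformly in the positive
probability vector $\mathbf p$, at most $C_n$ interior outcomes of $\Mult(N;\mathbf p)$ have the same
probability. Among outcomes with all $m_i\ge N^{1-1/(n+2)}$ the bound is $(2n)!$, and ties of
$2^{\lfloor n/3\rfloor}n!$ such outcomes occur. Second, a large integer appears at most $C_n$ times as
an interior multinomial coefficient with $n$ parts, with $N$ free to vary. This is Singmaster's
conjecture for the interior of Pascal's simplex; the case $n=2$ is due to Matom\"aki, Radziwi\l\l,
Shao, Tao and Ter\"av\"ainen. It follows that, for fixed $\mathbf p$, the size of the exact multinomial
test is within $O(N^{-(n-1)/2})$ of every nominal level, which is the best order that any ordering of
the outcomes can give.
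\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X\sim\Mult(N;\mathbf p)$ have $n$ bins, all of positive probability, and call two outcomes
\emph{tied} when they are equally likely. Ties at the maximum are understood. The modes are the
Jefferson--D'Hondt apportionments, and their number is a binomial coefficient $\binom rs$ with
$r\le n$; see Elezovi\'c \cite[\S3]{elezovic}, who also distinguishes the ties caused by equal $p_i$
from those caused by an arithmetic coincidence. The top level of the mass function thus holds
boundedly many points, whatever $N$ and $\mathbf p$ may be. We prove that every other level does too,
away from the boundary of the simplex. Throughout, $n\ge2$ is fixed, $0<\varepsilon<\frac13$, and
\[
H_\varepsilon(N)=\exp\bigl((\log N)^{2/3+\varepsilon}\bigr)=N^{o(1)} .
\]
An integer vector $m$ with sum $N$ is \emph{interior} if $\min_im_i\ge H_\varepsilon(N)$.

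\paragraph{Ties for a given $N$.} Theorem~\ref{thm:ties} states that, for $N\ge N_0(n,\varepsilon)$
and every $\mathbf p$, a level set of the mass function contains at most $C_n$ interior points. It
contains at most $(2n)!$ points with $\min_im_i\ge N^{1-1/(n+2)}$, and at most $H_\varepsilon(N)$ points
altogether. For $n=2$ this follows from unimodality. For $n\ge3$, log-concavity only places a level
set on a strictly convex hypersurface, and such a hypersurface can carry a power of $N$ lattice points.
The Gaussian approximation suggests the wrong answer, since for uniform $\mathbf p$ its levels are
spheres with unboundedly many lattice points. Moreover, ties that owe nothing to symmetry do occur
within $O(\sqrt N)$ of the mean, as the identity
\begin{equation}\label{eq:identity}
(u^2-u-1)!\,(u^2)!\,(u^2+u-1)!=(u^2-u)!\,(u^2-2)!\,(u^2+u)!\qquad(u\ge2)
\end{equation}
shows; both triples have sum $3u^2-2$.

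Ties determine how conservative the exact multinomial test is, because that test orders the outcomes
by probability \cite{resin}. For fixed $\mathbf p$ we find that the largest gap between its nominal
level and its size has exact order $N^{-(n-1)/2}$ (Corollary~\ref{cor:test}). We also show that, for
fixed $\mathbf p$, the outcome $X$ takes part in a tie not explained by symmetry with probability at
most $N^{-1/2+o(1)}$ (Corollary~\ref{cor:typical}).

\paragraph{Singmaster's problem.} Singmaster \cite{singmaster} conjectured that the number of times
an integer $a>1$ occurs in Pascal's triangle is bounded by an absolute constant. Kane \cite{kane} gave
a bound slightly smaller than $\log a/(\log\log a)^2$. Matom\"aki, Radziwi\l\l, Shao, Tao and
Ter\"av\"ainen \cite{mrstt} proved that a large $a$ has at most four interior occurrences. De Koninck,
Doyon and Verreault \cite{ddv} took up the question for multinomial coefficients with $n$ parts and
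obtained the bound $O((\log a/\log\log a)^{n-1})$ on the whole simplex. Coincidences with a common
upper entry were studied by Andrews, Knopfmacher and Zimmermann \cite{akz}.
Theorem~\ref{thm:singmaster} shows that, for every $n$, a large integer has at most $C_n$ interior
occurrences. The region is the same as in \cite{mrstt}. We know of no earlier bound of this kind for
any $n\ge3$. The conjecture remains open near the boundary, as it does for $n=2$.

\paragraph{The method.} The plan has two steps and comes from \cite{mrstt}: divisibility by primes
forces tied points to lie close together, and a real-variable argument then limits their number. In
\S\ref{sec:close} we carry out the first step for any number of factorials, using the
equidistribution theorem of \cite{mrstt}. We allow real weights, which makes the result uniform in
$\mathbf p$. For $n=2$ the second step rests on the curvature of a plane curve. The example of the
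sphere shows that curvature cannot suffice in higher dimension, and the main new argument
(\S\ref{sec:local}) uses the \emph{complete} local expansion of \cite[\S4]{elezovic} in its place. On
a small cube, each truncation of that expansion can be perturbed into a polynomial that vanishes
exactly on the tied points, in the spirit of the determinant method of Bombieri and Pila \cite{bp}.
The leading terms of these polynomials are weighted power sums. A variant of Tur\'an's second main
theorem \cite{turan} shows that they cannot all vanish, and B\'ezout's theorem completes the count.

\section{Setup}\label{sec:setup}

For $m\in\Z_{\ge0}^n$ put $|m|=\sum_im_i$ and
\[
\mu(m)=\frac{|m|!}{m_1!\cdots m_n!},\qquad
f(m)=\Pr\{X=m\}=\mu(m)\prod_ip_i^{m_i}\quad(|m|=N).
\]
A \emph{level set} is a set $\{m\in\Z_{\ge0}^n:|m|=N,\ f(m)=v\}$. On a level set, $\log\mu$ agrees
with an affine function of $m$. We write $\|\cdot\|$ for the maximum norm, $\e(u)=e^{2\pi iu}$, and
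$\Sym(\mathbf p)$ for the group of permutations of the bins that preserve $\mathbf p$. The letter
$\ell$ denotes a prime, and $v_\ell$ is the $\ell$-adic valuation.

We need the Bernoulli expansion of \cite[\S4]{elezovic} one bin at a time, with a remainder that is
explicit in the displacement. For integers $x,z$ with $|z|\le h\le x/2$ and for $d\ge1$,
\begin{equation}\label{eq:expansion}
\log(x+z)!=\log x!+z\log x
+\sum_{k=1}^{d-1}\frac{(-1)^{k+1}}{k(k+1)}\,\frac{B_{k+1}(z+1)-B_{k+1}(1)}{x^k}+\vartheta,
\qquad|\vartheta|\le\frac{2h^{d+1}}{x^d}.
\end{equation}
Indeed, $\log(x+z)!-\log x!-z\log x$ equals $\sum_{j=1}^z\log(1+j/x)$ if $z\ge0$ and
$-\sum_{j=z+1}^0\log(1+j/x)$ if $z<0$. Expand each logarithm through order $d-1$, with error at most
$2(h/x)^d$, and sum the powers of $j$. Apart from $\vartheta$, the right side of \eqref{eq:expansion}
is a polynomial in $z$ of degree $d$. For $d\ge2$ its leading term is
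\begin{equation}\label{eq:leading}
\frac{x}{d(d-1)}\Bigl(-\frac zx\Bigr)^d .
\end{equation}

\section{Tied points lie close together}\label{sec:close}

\subsection{Two quoted estimates}

The first is the equidistribution estimate stated in \cite[\S1]{mrstt} and proved there. Let
$\delta,A>0$ and $P\ge2$, let $I\subset[P,2P]$ be an interval, let $1\le j\le(\log P)^{1/2}$ be an
integer, and let $a,b$ be real numbers of size $O(\exp((\log P)^{3/2-\delta}))$. Then
\begin{equation}\label{eq:equi}
\sum_{\ell\in I}\e\Bigl(\frac a\ell+\frac b{\ell^j}\Bigr)
=\int_I\e\Bigl(\frac at+\frac b{t^j}\Bigr)\frac{dt}{\log t}+O_{\delta,A}\bigl(P(\log P)^{-A}\bigr).
\end{equation}
The second is Vaaler's approximation of the fractional part \cite{vaaler}. For each integer $R\ge1$
there are numbers $\kappa_k=\kappa_{-k}\in[0,1]$, with $\kappa_1\to1$ as $R\to\infty$, such that for all
real $u$
\begin{equation}\label{eq:vaaler}
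\Bigl|\{u\}-\frac12+\sum_{1\le|k|\le R}\frac{\kappa_k}{2\pi ik}\,\e(ku)\Bigr|
\le\frac1{2R+2}\sum_{|k|\le R}\Bigl(1-\frac{|k|}{R+1}\Bigr)\e(ku).
\end{equation}

\subsection{Relations between factorials}

\begin{proposition}[A relation balances in every cluster]\label{prop:clusters}
Let $r\ge1$, $\eta>0$ and $N\ge N_0(r,\varepsilon,\eta)$. Every set
$\mathcal X\subset\{0,1,\dots,N\}$ with at most $r$ elements can be partitioned into clusters of
diameter at most $H_\varepsilon(N)$ so that the following holds. If real weights $w_x\in[-1,1]$,
$x\in\mathcal X$, satisfy
\begin{equation}\label{eq:weights}
\sum_xw_x=0,\qquad\sum_xxw_x=0,\qquad\sum_xw_x\,v_\ell(x!)=0\quad\text{for all }\ell>\log N,
\end{equation}
then the total weight of each cluster is at most $\eta$ in absolute value.
\end{proposition}

\begin{proof}
After increasing $r$ by one we may assume $0\in\mathcal X$. Implied constants and $o(1)$ terms depend
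only on $r$ and $\varepsilon$.

\emph{The clusters.} The intervals $(P^{1/2},P^2]$ with $P=H_{\varepsilon/2}(N)^{4^s}$,
$0\le s\le r^2$, are disjoint. So one of them contains no difference of two elements of $\mathcal X$;
fix that $P$. Then $|x-x'|\le P^{1/2}$ is an equivalence relation on $\mathcal X$, and we take its
classes as the clusters. For large $N$ their diameters are at most $H_\varepsilon(N)$. Different
clusters are more than $P^2$ apart.

\emph{Averages over primes.} Put $L=\log P$, $J=\lfloor L^{1/2}\rfloor$ and $R=\lfloor L^2\rfloor$.
We have $\log N\le L^{3/2-2\delta}$ for some $\delta=\delta(\varepsilon)>0$, so \eqref{eq:equi} applies to
all $a,b=O(RN)$. Define
\[
I=\Bigl[P,P+\frac PL\Bigr],\quad \Omega=\int_I\frac{dt}{\log t}\sim\frac P{L^2},\quad
\langle g\rangle=\frac1\Omega\sum_{\ell\in I}g(\ell),\quad
E(b)=\frac1\Omega\int_I\e\Bigl(\frac bt\Bigr)\frac{dt}{\log t}.
\]
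For $b=O(RN)$ and $P^2<y\le N$ we claim that
\begin{align}
\langle\e(b/\ell)\rangle&=E(b)+O(L^{-10}),\qquad E(b)\ll LP/|b|,\label{eq:av0}\\
\langle\e(b/\ell^j)\rangle&\ll LP^j/|b|+L^{-10}\qquad(1\le j\le J),\label{eq:av1}\\
\langle\e(b/\ell^j-y/\ell)\rangle&\ll L^{-10}\qquad(2\le j\le J),\label{eq:av2}
\end{align}
and that \eqref{eq:av1} also holds when the sum is restricted to a subinterval of $I$.

By \eqref{eq:equi} it suffices to estimate the corresponding integrals. Substitute $t=P/u$, so that
$(1+1/L)^{-1}\le u\le1$. The weight becomes monotone and of size $O(L)$. The phase becomes
$\phi(u)=\alpha u+\beta u^j$, with $\beta=b/P^j$ and with $\alpha=0$ or $\alpha=-y/P$; its derivative is
monotone. If $\alpha=0$, then $|\phi'|\gg|\beta|$, and van der Corput's first derivative test for
integrals gives \eqref{eq:av0} and \eqref{eq:av1}. If $\alpha=-y/P$ and $j\ge2$, use
$u\phi''=(j-1)(\phi'-\alpha)$. It shows that $|\phi''|\ge|\alpha|/2$ on the interval where
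$|\phi'|\le|\alpha|/2$. The second derivative test on that interval, and the first derivative test
outside it, bound the integral by $O(L|\alpha|^{-1/2})=O(LP^{-1/2})$. This proves \eqref{eq:av2}.

\emph{Correlation with one frequency.} For $\ell\in I$ we have $\ell^{J+1}>N$, so
$v_\ell(x!)=\sum_{j\le J}\lfloor x/\ell^j\rfloor$. Hence \eqref{eq:weights} gives
\begin{equation}\label{eq:fractional}
\sum_{j=1}^J\sum_xw_x\{x/\ell^j\}=0\qquad(\ell\in I).
\end{equation}
Fix $y\in(P^2,N]$ and put $T_j(x)=\langle\{x/\ell^j\}\,\e(-y/\ell)\rangle$.

If $x<P^j$, then $\{x/\ell^j\}=x/\ell^j$ is monotone in $\ell$ and lies in $[0,1]$. Partial summation
and \eqref{eq:av1} give $T_j(x)\ll L^{-10}$.

If $x\ge P^j$, apply \eqref{eq:vaaler} with $u=x/\ell^j$. By \eqref{eq:av1} the average of its right
side is $O(L\log R/R)=O(L^{-1}\log L)$. The constant $\frac12$ contributes $O(L^{-10})$ to $T_j(x)$.
For $j\ge2$, \eqref{eq:av2} now gives $T_j(x)\ll L^{-1}\log L$. For $j=1$ the terms with $k<0$ are
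negligible by \eqref{eq:av0}, and
\[
T_1(x)=-\frac1{2\pi i}\sum_{k=1}^R\frac{\kappa_k}k\,E(kx-y)+O(L^{-1}\log L).
\]
No element of $\mathcal X$ lies in $[P,P^2]$, and $JL^{-1}\log L\to0$. So \eqref{eq:fractional} yields
\begin{equation}\label{eq:triangular}
\sum_{x>P^2}w_x\sum_{k=1}^R\frac{\kappa_k}k\,E(kx-y)=o(1).
\end{equation}

\emph{Induction over the clusters.} Let $y_1<y_2<\cdots$ be the least elements of the clusters that do
not contain $0$, and let $\omega_1,\omega_2,\dots$ be the total weights of those clusters. Since
$|E(b)-E(b')|\le2\pi|b-b'|/P$, we may replace each $x$ in \eqref{eq:triangular} by the least element
of its cluster, at a cost of $O(RP^{-1/2})$. Take $y=y_s$. By \eqref{eq:av0}, the terms with
$|ky_i-y_s|\ge P^2/2$ contribute $o(1)$ in total. The remaining terms are the one with $i=s$, $k=1$,
and at most one for each $i<s$. Since $E(0)=1$ and $|E|\le1$, we obtain
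\[
\kappa_1|\omega_s|\le\sum_{i<s}|\omega_i|+o(1).
\]
Thus every $\omega_s$ is $o(1)$. The same holds for the cluster of $0$, because $\sum_xw_x=0$.
\end{proof}

\begin{corollary}[Matching of factorials]\label{cor:matching}
Let $N\ge N_0(r,\varepsilon)$, and let $x_1,\dots,x_r,x_1',\dots,x_r'\in\{0,\dots,N\}$ satisfy
$\sum_ix_i=\sum_ix_i'$. Suppose that $v_\ell(\prod_ix_i!)=v_\ell(\prod_ix_i'!)$ for all $\ell>\log N$.
Then the $x_i'$ can be renumbered so that $|x_i-x_i'|\le H_\varepsilon(N)$ for every $i$.
\end{corollary}

\begin{proof}
Use $w_x=(\#\{i:x_i=x\}-\#\{i:x_i'=x\})/r$ and $\eta=1/(2r)$. The weight of a cluster is a multiple
of $1/r$, so it is zero. Each cluster therefore contains equally many $x_i$ and $x_i'$.
\end{proof}

\subsection{Eliminating the probabilities}

If $\mathbf p$ may depend on $N$, distant outcomes can be made to tie by adjusting $\mathbf p$. The
next result shows that only boundedly many mutually distant outcomes can be tied at once.

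\begin{proposition}[A level set is covered by few cubes]\label{prop:cover}
Let $N\ge N_0(n,\varepsilon)$, let $\mathbf p$ be arbitrary, and let $\mathcal L$ be a subset of a level
set. Then $\mathcal L$ is covered by at most $(2n)!/n!$ cubes $\{m:\|m-x\|\le H_\varepsilon(N)\}$ with
centres $x\in\mathcal L$.
\end{proposition}

\begin{proof}
Put $T=(2n)!/n!+1$. It suffices to show that among any $T$ points $m^{(1)},\dots,m^{(T)}$ of
$\mathcal L$, two are within distance $H_\varepsilon(N)$. A maximal subset of $\mathcal L$ with mutual
distances above $H_\varepsilon(N)$ then supplies the centres.

Apply Proposition~\ref{prop:clusters} to the set of all coordinates of these points, with $\eta$ to
be chosen. Let $B$ be the matrix with a row for each cluster $\mathcal C$ and entries
$B_{\mathcal C,s}=\#\{i:m_i^{(s)}\in\mathcal C\}$. The space
\[
V=\Bigl\{a\in\R^T:\sum_sa_sm^{(s)}=0\Bigr\}
\]
has dimension at least $T-n$ and is spanned by integer vectors. Summing coordinates shows that
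$\sum_sa_s=0$ on $V$. For an integer vector $a\in V$ we therefore have $\prod_sf(m^{(s)})^{a_s}=1$.
The factors $N!$ and $p_i$ cancel from this product, which leaves
$\prod_{s,i}(m_i^{(s)}!)^{a_s}=1$. So the weights $w_x=\sum_sa_s\,\#\{i:m_i^{(s)}=x\}$ satisfy
\eqref{eq:weights}. By linearity they do so for every $a\in V$. After scaling,
Proposition~\ref{prop:clusters} gives
\[
\|Ba\|\le\eta n\sum_s|a_s|\qquad(a\in V).
\]

Only finitely many matrices $B$ are possible for a given $n$. Hence there is $c=c(n)>0$ such that
$\|Ba\|\ge c\sum_s|a_s|$ for all $a$ in the row space of $B$. Choose $\eta<c/n$. The row space then
meets $V$ only in $0$, so $B$ has rank at most $n$.

A column of $B$ is thus determined by its entries in at most $n$ fixed rows. These entries are
non-negative integers with sum at most $n$, so $B$ has at most $\binom{2n}n$ different columns. Each
column is compatible with at most $n!$ assignments of the $n$ coordinates to clusters. Since
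$\binom{2n}nn!<T$, two of the points have their $i$-th coordinates in a common cluster for every $i$.
\end{proof}

\section{Ties inside a small cube}\label{sec:local}

Let $h\ge2$, and let $x\in\Z^n$ have all $x_i\ge2h$. For $z\in\C^n$ put
\[
x_0=\sum_{i=1}^nx_i,\qquad z_0=\sum_{i=1}^nz_i,\qquad\sigma_0=-1,\qquad\sigma_1=\dots=\sigma_n=1,
\]
so that $-\log\mu(x+z)=\sum_{i=0}^n\sigma_i\log(x_i+z_i)!$ at the lattice points considered below. We
call $\Delta\subset\Z^n$ an \emph{$(x,h)$-tie} if $|z_i|\le h$ for all $z\in\Delta$ and $0\le i\le n$,
and one of the following holds.
\begin{enumerate}
\item[(A)] On $\Delta$ we have $z_0=0$, and $\log\mu(x+z)$ agrees with an affine function of $z$.
\item[(B)] On $\Delta$ the function $\mu(x+z)$ is constant.
\end{enumerate}
Type (A) describes tied probabilities for a given $N$. Type (B) describes equal coefficients with $N$
free.

\subsection{Two lemmas}

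\begin{lemma}[From approximate to exact relations]\label{lem:exact}
Let $g_1,\dots,g_M$ be integer-valued functions on a finite set $\Delta$, bounded in absolute value by
$Q\ge1$. Suppose that $c_k\in\R$ and $|\sum_kc_kg_k|\le\eta$ on $\Delta$. Then there are real
$\tilde c_k$ with $|\tilde c_k-c_k|\le M!\,Q^M\eta$ such that $\sum_k\tilde c_kg_k=0$ on $\Delta$.
\end{lemma}

\begin{proof}
Choose a nonsingular square submatrix of maximal size in $(g_k(z))_{z,k}$. Its determinant is at least
$1$ in absolute value. Change the coefficients belonging to its columns so that the sum vanishes at
the points belonging to its rows. Cramer's rule bounds each change by $M!\,Q^M\eta$. Every other row of
the matrix is a linear combination of the chosen rows, so the sum now vanishes on all of $\Delta$.
\end{proof}

The lemma places no bound on the $c_k$. This is why the affine function in (A) may be arbitrary. The
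second lemma is proved by Tur\'an's interpolation method \cite{turan}.

\begin{lemma}[Power sums]\label{lem:turan}
Let $W_1,\dots,W_r\in\C$ satisfy $|W_i|\le1$, with $W_i=1$ for some $i$. Let $b_1,\dots,b_r$ be
polynomials of degree less than $D$, and let $t_0\ge1$ be an integer. Then there is a nonempty set
$\mathcal E$ of indices, with $|W_i-1|\le\frac12$ for $i\in\mathcal E$, such that
\[
\Bigl|\sum_{i\in\mathcal E}b_i(0)\Bigr|
\le C(r,D,t_0)\max_{\substack{t\in\Z\\ t_0\le t<t_0+rD}}\Bigl|\sum_{i=1}^rb_i(t)W_i^t\Bigr| .
\]
\end{lemma}

\begin{proof}
The numbers $|W_i-1|$ cut $[0,\frac12]$ into at most $r$ intervals. So some circle $\mathcal O$ with
centre $1$ and radius below $\frac12$ has distance at least $1/(4r)$ from every $W_i$. Let $\mathcal E$
index the $W_i$ inside $\mathcal O$. Put $q(w)=\prod_i(w-W_i)^D$ and
\[
\Pi(w)=\frac{w^{t_0}}{2\pi i}\oint_{\mathcal O}\frac{q(\zeta)-q(w)}{(\zeta-w)\,q(\zeta)}\,
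\zeta^{-t_0}\,d\zeta=\sum_{t_0\le t<t_0+rD}\pi_tw^t .
\]
On $\mathcal O$ we have $|\zeta|\ge\frac12$ and $|q(\zeta)|\ge(4r)^{-rD}$, so the $\pi_t$ are bounded in
terms of $r,D,t_0$. By Cauchy's formula, $\Pi-1$ is $q$ times a holomorphic function inside
$\mathcal O$, and $\Pi$ is $q$ times a holomorphic function outside. The differential operator
$b_i(w\,d/dw)$ has order less than $D$. Therefore
\[
\sum_t\pi_tb_i(t)W_i^t=\Bigl(b_i\Bigl(w\frac d{dw}\Bigr)\Pi\Bigr)(W_i)
\]
equals $b_i(0)$ for $i\in\mathcal E$ and $0$ otherwise. Sum over $i$.
\end{proof}

\subsection{Bins of comparable size}

\begin{proposition}[The sharp local bound]\label{prop:sharp}
There is $K=K(n)$ with the following property. If $x_*=\min_ix_i$ satisfies
$x_*^{\,n+1}\ge h^Kx_0^{\,n}$, then an $(x,h)$-tie of type \textup{(A)} has at most $n!$ elements.
\end{proposition}

\begin{proof}
Here $C$ denotes constants that depend only on $n$. Since $h\ge2$, constant factors can be absorbed
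into $h^C$. Let $2\le d\le n$. Insert \eqref{eq:expansion} for each bin into the relation (A). The
result is a linear combination of $1$ and the $z_i^k$, $1\le k\le d$, whose absolute value on $\Delta$
is at most $h^Cx_*^{-d}$. Lemma~\ref{lem:exact} turns it into a polynomial $G_d$ of degree at most $d$
that vanishes on $\Delta$. By \eqref{eq:leading}, the homogeneous part of $G_d$ of degree $d$ is a
nonzero constant times
\begin{equation}\label{eq:forms}
\sum_{i=1}^n(x_i+\xi_{i,d})\Bigl(-\frac{z_i}{x_i}\Bigr)^d,\qquad|\xi_{i,d}|\le h^C(x_0/x_*)^n .
\end{equation}
The polynomial $G_1=z_0$ also vanishes on $\Delta$ and has this form, with $\xi_{i,1}=0$.

Suppose that the $n$ forms \eqref{eq:forms} have a common zero $z\in\C^n\setminus\{0\}$. Scale it so
that one of the numbers $W_i=-z_i/x_i$ of largest modulus equals $1$. Then
$|\sum_ix_iW_i^d|\le h^C(x_0/x_*)^n$ for $1\le d\le n$. Lemma~\ref{lem:turan} with $D=t_0=1$ gives
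$x_*\le h^C(x_0/x_*)^n$, which is false if $K>C$.

So the system $G_1=\dots=G_n=0$ has no solution at infinity. Its solution set is therefore finite, and
by B\'ezout's theorem it has at most $1\cdot2\cdots n$ points.
\end{proof}

The value $n!$ is attained by the rearrangements of $(u+1,\dots,u+n)$ for large $u$.

\subsection{Bins of arbitrary size}

When the $x_i$ have different orders of magnitude, a common truncation degree cannot detect the large
bins. We shall instead adapt the degree for each bin to the variety that is to be cut.

\begin{lemma}[Cutting a variety]\label{lem:cut}
For each $D\ge1$ there is $K=K(n,D)$ with the following property. Let $\min_ix_i\ge h^K$ and let
$\Delta$ be an $(x,h)$-tie. Let $Z\subset\C^n$ be an irreducible variety of positive dimension and
degree at most $D$; for type \textup{(A)}, assume that $z_0=0$ on $Z$. Then some polynomial of degree at
most $K$ vanishes on $\Delta\cap Z$ but not identically on $Z$.
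\end{lemma}

\begin{proof}
We may assume $\Delta\cap Z\ne\emptyset$. The letter $C$ denotes constants that depend only on $n$ and
$D$, and $K$ is chosen last. Call an index $i\in\{0,\dots,n\}$ \emph{moving} if $z_i$ is not constant on
$Z$. Let $j$ be a moving index with $x_j$ least.

\emph{Step 1: a branch at infinity.} Take a smooth point of $Z$ and a tangent vector there on which
$dz_j\ne0$. Cut $Z$ transversally by $\dim Z-1$ hyperplanes that contain this point and this
direction. The component through the point is an irreducible curve $\Gamma\subset Z$ of degree at most
$D$, and $z_j$ is not constant on it. On the compact Riemann surface of $\Gamma$, each $z_i$ is a
meromorphic function with at most $D$ poles, counted with multiplicity.

Fix a pole of $z_j$, and let $1/y$ be a local parameter there. Let $\mathcal I$ be the set of indices
$i$ for which $z_i$ has a pole at this point, and write
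\[
z_i=\beta_iy^{a_i}+O(y^{a_i-1}),\qquad\beta_i\ne0,\quad1\le a_i\le D\qquad(i\in\mathcal I).
\]
Put $\rho=\min_{i\in\mathcal I}x_i^{1/a_i}$, and define $\tau_i\ge0$ for $i\in\mathcal I$ by
$x_i=\rho^{a_i(1+\tau_i)}$. Since $j\in\mathcal I$,
\begin{equation}\label{eq:rho}
h^{K/D}\le\rho\le x_i\qquad\text{for every moving }i.
\end{equation}

\emph{Step 2: the truncation degrees.} Let $\gamma_0=\gamma_0(n,D)\in(0,1)$ be small. Among the $n+2$
disjoint intervals $(\gamma^2,\gamma]$ with $\gamma=\gamma_0^{2^s}$, $0\le s\le n+1$, choose one that
contains no $\tau_i$. Put
\[
S=\{i\in\mathcal I:\tau_i\le\gamma^2\}\ne\emptyset,\qquad
A=\operatorname{lcm}\{a_i:i\in S\}\le D!,\qquad t_0=\lceil2D/\gamma\rceil .
\]
Consider $\nu=At$, where $t$ is an integer with $t_0\le t<t_0+(n+1)D$. These $\nu$ are bounded in terms
of $n$ and $D$. If $\gamma_0$ is small enough, they satisfy
\begin{equation}\label{eq:nu}
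\nu\gamma\ge2D,\qquad\nu\gamma^2\le\tfrac14 .
\end{equation}
For a moving index $i$ define
\[
d_i=\begin{cases}
\nu/a_i,&i\in S,\\
\text{the largest integer with }a_id_i<\nu,&i\in\mathcal I\setminus S,\\
\nu,&i\notin\mathcal I.
\end{cases}
\]
Then $1\le d_i\le\nu$, and $d_i\ge2$ for $i\in S$. In all three cases $x_i^{d_i}\ge\rho^\nu$. This is
clear in the first case and follows from \eqref{eq:rho} in the third. In the second case
$\tau_i>\gamma$, so $a_id_i(1+\tau_i)\ge(\nu-D)(1+\gamma)\ge\nu$ by \eqref{eq:nu}.

\emph{Step 3: the polynomials.} The coordinates that are not moving are constant on $\Delta\cap Z$.
For each moving $i$, insert \eqref{eq:expansion} with $d=d_i$ into the relation (A) or (B). The
remainders total at most $h^C\rho^{-\nu}$. Lemma~\ref{lem:exact} gives a polynomial
\[
G_\nu=c+\sum_{i\text{ moving}}\ \sum_{k=1}^{d_i}c_{ik}z_i^k
\]
that vanishes on $\Delta\cap Z$. By \eqref{eq:leading},
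\[
\Bigl|c_{i,d_i}-\frac{\sigma_ix_i}{d_i(d_i-1)}(-x_i)^{-d_i}\Bigr|\le h^C\rho^{-\nu}\qquad(i\in S).
\]
If some $G_\nu$ does not vanish identically on $Z$, we are done. Assume from now on that all of them do.

\emph{Step 4: the leading coefficient on the branch.} Expand $G_\nu$ in powers of $y$ along $\Gamma$.
By the choice of the $d_i$, only the terms $c_{i,d_i}z_i^{d_i}$ with $i\in S$ reach the order $y^\nu$.
Hence $\sum_{i\in S}c_{i,d_i}\beta_i^{d_i}=0$. Put $W_i=(-\beta_i/x_i)^{A/a_i}$ for $i\in S$, so that
$(-\beta_i/x_i)^{d_i}=W_i^t$. Let $W_*$ be one of the $W_i$ of largest modulus. For $i\in S$,
\eqref{eq:nu} gives $x_i^{d_i}\le\rho^{\nu+1/4}$. Therefore
\[
\Bigl|\sum_{i\in S}\frac{\sigma_ia_i^2x_i}{\nu(\nu-a_i)}\Bigl(\frac{W_i}{W_*}\Bigr)^t\Bigr|
\le h^C\rho^{1/4}.
\]
Multiply the sum by $-\nu\prod_{k=1}^D(1-\nu/k)$. Its coefficients become
\[
b_i(t)=\sigma_ia_ix_i\prod_{\substack{1\le k\le D\\ k\ne a_i}}\Bigl(1-\frac{At}k\Bigr),
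\]
which are polynomials in $t$ of degree less than $D$. Lemma~\ref{lem:turan} now gives a nonempty set
$\mathcal E\subset S$ such that $|W_i/W_*-1|\le\frac12$ for $i\in\mathcal E$ and
\begin{equation}\label{eq:small}
\Bigl|\sum_{i\in\mathcal E}\sigma_ia_ix_i\Bigr|\le h^C\rho^{1/4}<\rho .
\end{equation}
The last inequality follows from \eqref{eq:rho} when $K$ is large.

If $0\notin\mathcal E$, every term of the sum in \eqref{eq:small} is at least $\rho$, which is
impossible. This completes the proof for type (A), where the index $0$ is not moving.

\emph{Step 5: the radial direction.} It remains to treat type (B) with $0\in\mathcal E$. Put $a=a_0$.
For $i\in\mathcal E$ we have $\rho^{a_i}\le x_i\le x_0\le\rho^{a+1/4}$, so $a_i\le a$. Thus
\[
-\sum_{i\in\mathcal E}\sigma_ia_ix_i
=\sum_{i\in\mathcal E\setminus\{0\}}(a-a_i)x_i+\sum_{i\notin\mathcal E}ax_i
\]
is a sum of non-negative terms. By \eqref{eq:small} and \eqref{eq:rho}, every moving index lies in
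$\mathcal E$ and has $a_i=a$. Hence $A=a$, and for every moving $i$
\[
W_i=-\beta_i/x_i,\qquad\operatorname{Re}(W_i/W_*)\ge\tfrac12,\qquad\rho^a\le x_i\le\rho^{a+1/4}.
\]

Let $\mathcal M$ be the set of moving indices $i\ge1$; it is nonempty. Suppose first that
$\mathcal M=\{i\}$. Since the other parts are positive, $\mu(x+z)$ is strictly increasing in $z_i$. So
$\Delta\cap Z$ is a single point, and a polynomial $z_i-c$ has the required property.

Suppose next that $|\mathcal M|\ge2$. By \eqref{eq:expansion} with $d=1$, the linear form
$\sum_{i\in\mathcal M}z_i\log(x_0/x_i)$ is within $h^C\rho^{-a}$ of a constant on $\Delta\cap Z$.
Lemma~\ref{lem:exact} gives a polynomial $G=c+\sum_{i\in\mathcal M}c_iz_i$ that vanishes on
$\Delta\cap Z$, with $|c_i-\log(x_0/x_i)|\le h^C\rho^{-a}$. Along $\Gamma$, the coefficient of $y^a$ in
$G$ is $\sum_ic_i\beta_i=-\sum_ic_ix_iW_i$. Some $i\in\mathcal M$ has $x_i\le x_0/2$, so for large $K$
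\[
\operatorname{Re}\sum_{i\in\mathcal M}c_ix_i\frac{W_i}{W_*}
\ge\frac12\sum_{i\in\mathcal M}x_i\log\frac{x_0}{x_i}-h^C\rho^{1/4}
\ge\frac{\log2}2\,\rho-h^C\rho^{1/4}>0 .
\]
Thus $G$ does not vanish identically on $Z$.
\end{proof}

\begin{proposition}[The general local bound]\label{prop:local}
There are constants $K_n$ and $C_n'$ such that, if $\min_ix_i\ge h^{K_n}$, an $(x,h)$-tie of either
type has at most $C_n'$ elements.
\end{proposition}

\begin{proof}
Take the $K(n,D)$ of Lemma~\ref{lem:cut} to be positive integers. Put $D_0=1$,
$D_{s+1}=D_sK(n,D_s)$ and $K_n=\max_{s<n}K(n,D_s)$. We claim that for $0\le s\le n$ the tie is covered
by irreducible varieties of dimension at most $n-s$ whose degrees sum to at most $D_s$, and that for
type (A) these varieties lie in $\{z_0=0\}$.

For $s=0$ take that hyperplane for type (A), and $\C^n$ for type (B). To pass from $s$ to $s+1$,
replace each variety $Z$ of positive dimension by the components of $Z\cap\{G=0\}$, where $G$ is given
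by Lemma~\ref{lem:cut}. These components have smaller dimension than $Z$. By B\'ezout's inequality
\cite{heintz}, their degrees sum to at most $\deg Z\cdot\deg G$. This proves the claim, and the case
$s=n$ gives the proposition with $C_n'=D_n$.
\end{proof}

\section{Bounded multiplicity}\label{sec:main}

Put $C_n=C_n'\,(2n)!/n!$.

\begin{theorem}[Ties between multinomial probabilities]\label{thm:ties}
Let $n\ge2$, $0<\varepsilon<\frac13$ and $N\ge N_0(n,\varepsilon)$. For every probability vector
$\mathbf p$ with positive entries, every level set of $\Mult(N;\mathbf p)$ contains
\begin{enumerate}
\item[\textup{(i)}] at most $C_n$ points with $\min_im_i\ge\exp((\log N)^{2/3+\varepsilon})$;
\item[\textup{(ii)}] at most $(2n)!$ points with $\min_im_i\ge N^{1-1/(n+2)}$;
\item[\textup{(iii)}] at most $\exp((\log N)^{2/3+\varepsilon})$ points in all.
\end{enumerate}
\end{theorem}

\begin{proof}
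Put $h=H_{\varepsilon/2}(N)$, and let $\mathcal L$ be the set of points to be counted. By
Proposition~\ref{prop:cover}, $\mathcal L$ is covered by at most $(2n)!/n!$ cubes of radius $h$ with
centres $x\in\mathcal L$. In (i) and (ii), the points of $\mathcal L$ in such a cube form $x+\Delta$,
where $\Delta$ is an $(x,h)$-tie of type (A).

In (i) we have $\min_ix_i\ge H_\varepsilon(N)\ge h^{K_n}$ for large $N$, and
Proposition~\ref{prop:local} gives $|\Delta|\le C_n'$. In (ii) we have
$x_*^{\,n+1}/N^n\ge N^{1/(n+2)}$, which eventually exceeds any fixed power of $h$, and
Proposition~\ref{prop:sharp} gives $|\Delta|\le n!$. In (iii) each cube holds at most $(2h+1)^n$
lattice points, and $(2h+1)^n(2n)!/n!\le H_\varepsilon(N)$ for large $N$.
\end{proof}

\begin{theorem}[Singmaster's conjecture in the interior of Pascal's simplex]\label{thm:singmaster}
Let $n\ge2$, $0<\varepsilon<\frac13$ and $a\ge a_0(n,\varepsilon)$. The equation
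\[
\frac{(m_1+\dots+m_n)!}{m_1!\cdots m_n!}=a
\]
has at most $C_n$ solutions in integers with $\min_im_i\ge\exp((\log|m|)^{2/3+\varepsilon})$.
\end{theorem}

\begin{proof}
Every such solution satisfies $|m|\le a\le n^{|m|}$. If there is a solution, let $x$ be one with
$N=|x|$ largest. Then $N$ is large when $a$ is. Put $h=H_{\varepsilon/2}(N)$. For any solution $m$,
\[
N!\,m_1!\cdots m_n!=|m|!\,x_1!\cdots x_n!\,,
\]
and the arguments on the two sides have the same sum. Corollary~\ref{cor:matching} matches the list
$N,m_1,\dots,m_n$ with the list $|m|,x_1,\dots,x_n$, with differences at most $h$. Since
$N-x_i\ge H_\varepsilon(N)>h$ for every $i$, the partner of $N$ is $|m|$.

So some rearrangement of $m$ equals $x+z$ with $|z_i|\le h$ for $0\le i\le n$. These $z$ form an
$(x,h)$-tie of type (B), and $\min_ix_i\ge h^{K_n}$. By Proposition~\ref{prop:local} there are at most
$n!\,C_n'\le C_n$ solutions.
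\end{proof}

\begin{remark}[A lower bound]\label{rem:lower}
The bound $(2n)!$ in Theorem~\ref{thm:ties}(ii) cannot be replaced by anything below
$2^{\lfloor n/3\rfloor}n!$. Identity \eqref{eq:identity} holds because
$(u^2-u)(u^2+u)=u^2(u^2-1)$. Use it with the $\lfloor n/3\rfloor$ parameters $u,u+2,u+4,\dots$, and fill
any remaining coordinates with $u^2+1$ and $u^2+2$. Choose either side of each identity. For large $u$
this gives $2^{\lfloor n/3\rfloor}$ different sets of $n$ distinct integers, all with the same sum $N$ and
the same product of factorials. For uniform $\mathbf p$ all their arrangements are tied, and they lie
within $O(\sqrt N)$ of the mean. So the logarithm of the best constant in (ii) has order $n\log n$.
\end{remark}

\section{The exact test and typical outcomes}\label{sec:consequences}

In this section $\mathbf p$ is fixed. The exact multinomial test has $p$-value
$\pv(m)=\Pr\{f(X)\le f(m)\}$ and rejects at level $\alpha$ when $\pv(X)\le\alpha$. Its size never
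exceeds $\alpha$. Write $M_N=\max_mf(m)$. By \cite[\S\S3--4]{elezovic},
\[
M_N\sim(2\pi N)^{-(n-1)/2}(p_1\cdots p_n)^{-1/2}.
\]

\begin{corollary}[The size of the exact test]\label{cor:test}
For fixed $\mathbf p$ and $N\to\infty$,
\[
M_N\le\sup_{0<\alpha<1}\bigl(\alpha-\Pr\{\pv(X)\le\alpha\}\bigr)\le\bigl((2n)!+o(1)\bigr)M_N .
\]
The lower bound also holds for the non-randomised exact test based on any other statistic.
\end{corollary}

\begin{proof}
For the exact test based on a given statistic, the attainable sizes are the successive partial sums
of the atoms of that statistic. So the supremum equals the largest atom, which is at least $M_N$. The
atoms of $f(X)$ are the probabilities of the level sets. By Theorem~\ref{thm:ties}(ii), each is at most
$(2n)!\,M_N+\Pr\{\min_iX_i<N^{1-1/(n+2)}\}$. The last term is exponentially small by Hoeffding's
inequality.
\end{proof}

\begin{remark}[Comparison with Pearson's ordering]
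If $\mathbf p$ is rational, Pearson's statistic $\sum_iX_i^2/(Np_i)-N$ takes values in $(bN)^{-1}\Z$
for a fixed integer $b$. By Markov's inequality it lies in $[0,2(n-1)]$ with probability at least
$\frac12$. It therefore has an atom of order at least $N^{-1}$. For $n\ge4$ this is of larger order
than the bound in Corollary~\ref{cor:test}.
\end{remark}

\begin{corollary}[Ties not explained by symmetry are rare]\label{cor:typical}
Let $0<\varepsilon<\frac13$.
\begin{enumerate}
\item[\textup{(i)}] For fixed $\mathbf p$ and large $N$, the probability that $X$ is tied with an outcome
outside its $\Sym(\mathbf p)$-orbit is at most $N^{-1/2}H_\varepsilon(N)$.
\item[\textup{(ii)}] The number of distinct values of $\mu(m)$ with $m\in\Z_{\ge0}^n$ and $|m|=N$ is
\[
\frac{N^{n-1}}{n!\,(n-1)!}+O_{n,\varepsilon}\bigl(N^{n-2}H_\varepsilon(N)\bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Put $h=H_{\varepsilon/2}(N)$, and extend $f$ by zero to all integer vectors with sum $N$. If
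$f(m)=f(m')>0$, then $\prod_im_i'!/m_i!$ is a rational number in the multiplicative group generated by
the $p_i$. The rational elements of that group form a finitely generated subgroup, so they involve
only finitely many primes. For large $N$, Corollary~\ref{cor:matching} therefore shows that some
rearrangement of $m'$ equals $m+z$ with $\|z\|\le h$.

For an integer vector $z\ne0$ with sum zero, let $\mathcal A_z=\{m:f(m+z)=f(m)>0\}$. On each
progression $m+\Z z$, the function $f$ is strictly log-concave on its support. So the progression
contains at most one point of $\mathcal A_z$, and that point maximises $f$ on it.

(i) The outcomes with $f(m)<N^{-n}$ have total probability $O(1/N)$. If $f(m)=f(m')\ge N^{-n}$, then
Hoeffding's inequality places both points within $O(\sqrt{N\log N})$ of $N\mathbf p$. For large $N$ the
rearrangement above then belongs to $\Sym(\mathbf p)$. If $m'$ is outside the orbit of $m$, it follows
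that $m\in\mathcal A_z$ for some $z$ with $0<\|z\|\le h$.

The sum of the maxima of $f$ over all progressions with step $z$ is
$\delta(z)=\frac12\sum_m|f(m+z)-f(m)|$. Hence $\Pr\{X\in\mathcal A_z\}\le\delta(z)$. The function
$\delta$ is subadditive, and $z$ is a sum of at most $nh$ transfers of one unit between two bins. For a
transfer between bins $i$ and $j$, the value of $\delta$ is the expected maximal probability of the
conditional binomial law of $X_i$ given $X_i+X_j$, which is $O(N^{-1/2})$. Summing over $z$ gives the
bound $O(h^nN^{-1/2})$, and $h^n=o(H_\varepsilon(N))$.

(ii) Take $\mathbf p$ uniform. The number of partitions of $N$ into at most $n$ parts is
$N^{n-1}/(n!\,(n-1)!)+O(N^{n-2})$. A partition that shares its coefficient with another one lies in
some $\mathcal A_z$ with $0<\|z\|\le h$. The last point of a progression with step $z$ inside the simplex
has a coordinate below $h$. Thus $|\mathcal A_z|=O(hN^{n-2})$, and summing over $z$ completes the proof.
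\end{proof}

\begin{remark}[The exponent $\frac12$ is sharp]
Let $n\ge3$ and $p_1/p_2=a/b\ne1$, where $a,b$ are coprime positive integers. If $aX_2-bX_1=b$, then
moving one unit from bin $2$ to bin $1$ preserves the probability and leaves the orbit. By the local
limit theorem, this event has probability of order $N^{-1/2}$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The first coefficient of the local expansion already determines the modes \cite[\S5]{elezovic}. The
lower levels are controlled by the later coefficients. The first $n-1$ of them suffice when the bins
have comparable size, and a bounded number suffice throughout the interior.

Two questions remain open. The first concerns the boundary. The exponent $\frac23$ enters only through
\eqref{eq:equi}, since Proposition~\ref{prop:local} holds for every $h\ge2$. A smaller cluster diameter
in Proposition~\ref{prop:clusters} would therefore enlarge the region in both theorems. Removing the
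restriction from Theorem~\ref{thm:singmaster} altogether would settle Singmaster's conjecture.

The second concerns the constants. The $C_n$ produced by Proposition~\ref{prop:local} is very large,
and we have not computed $N_0$ or $a_0$. In the range of Theorem~\ref{thm:ties}(ii) the best constant
lies between $2^{\lfloor n/3\rfloor}n!$ and $(2n)!$, and we do not know its value even for $n=3$.

\end{document}
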